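\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{A Sharp Complexity Threshold for Bridge Simulation on Products of Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold for Bridge Simulation}
\institute{}
\maketitle

\begin{abstract}
We determine the spectral ranges of left-invariant metrics for which Brownian
bridges on $K^n$ can be simulated in polynomial time, where $K$ is a fixed,
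explicitly given compact connected Lie group and $n$ grows. Let the covariance
of the driving noise have spectrum in a fixed interval $[a,b]$, relative to a
bi-invariant metric, and let $\kappa(a)$ be the largest Hessian eigenvalue of the
logarithm of the heat kernel of $K$ at time $a$. If $(b-a)\kappa(a)\le1$, then for
every such metric and every endpoint the bridge can be simulated, and the
likelihood estimated, in time polynomial in the input size and the inverse
accuracy. If $(b-a)\kappa(a)>1$, then in the worst case the likelihood is NP-hard
to approximate within an exponential factor, and no polynomial-time scheme
simulates even the midpoint of the bridge unless $\mathrm{NP}=\mathrm{RP}$. For
$K=\SO(3)$ we obtain $\kappa(a)=\frac32\sum_{j\ge1}\sinh^{-2}(ja/2)$.
\end{abstract}

\section{Introduction}

Likelihood inference for an unknown metric requires bridges, or transition
densities, for a whole range of candidate metrics. Jensen, Joshi and Sommer
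\cite{JJS} obtain both on Lie groups by guiding Brownian motion with the
Riemannian distance, following Delyon and Hu \cite{DH} and Thompson \cite{Th}, and
they use this to estimate a left-invariant metric on $\SO(3)$. Later work covers
homogeneous spaces \cite{JHJS} and replaces the distance by a heat kernel
\cite{CMSS}. These papers concern the validity of the change of measure. We ask
how far any scheme can be improved in cost, on groups such as $\SO(3)^n$ that
describe many correlated rotations. The answer is an exact threshold in the
spectrum of the metric. Up to and including the threshold we give a
polynomial-time scheme. Beyond it there is none that works for all inputs,
unless $\mathrm{NP}=\mathrm{RP}$.

The closest earlier results are commutative. For $K=\SO(2)$ the likelihood is a
theta function, and our algorithm for it is essentially that of Barvinok
\cite{Ba}, who writes the theta function as a log-concave integral. The idea of
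splitting off an isotropic part of the noise to gain log-concavity was used for
spin systems by Bauerschmidt and Bodineau \cite{BB}. For Ising models, a spectral
condition gives fast sampling \cite{EKZ}, and Galanis, Kalavasis and Kandiros
\cite{GKK} proved that this condition is sharp by weakly coupling bimodal
mean-field blocks. Our reduction follows their plan. On a non-commutative group
the endpoint depends on the entire driving path, and its second derivative
contains commutator terms. Our main step shows that these terms cost nothing
(Lemma~\ref{lem:hess}), so that the algorithm and the lower bound meet for every
$K$. It uses the action of loops on driving paths studied by Terng and
Thorbergsson \cite{TT}.

Section~\ref{sec:bg} fixes the setting and states the two results from complexity
theory that we use. Section~\ref{sec:main} proves the threshold theorem.
Section~\ref{sec:so3} computes the threshold for $\SO(3)^n$ and shows that the
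distance which guides the scheme of \cite{JJS} is NP-hard to approximate on both
sides of it.

\section{Notation and Background}\label{sec:bg}

\subsubsection{Lie Groups}
Let $K$ be a closed connected group of orthogonal matrices, of dimension $d\ge1$,
with an $\Ad(K)$-invariant inner product on its Lie algebra $\fk$. So that we can
compute in $K$, we assume that $\fk$ is given by an orthonormal basis of matrices
with algebraic entries. Put $G=K^n$ and $\fg=\fk^n\cong\R^{dn}$. Superscripts index
the factors. Differences of group elements are measured in the Frobenius norm,
and $|x-y|_1=\sum_i|x^i-y^i|$.

We use the following facts \cite{BtD}. Fix a maximal abelian subalgebra
$\ft\subseteq\fk$. Every element of $K$ is conjugate to some $e^\theta$ with
$\theta\in\ft$. The complexification of $\fk$ is the orthogonal sum of that of $\ft$
and of lines spanned by root vectors $E_\alpha$, where
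$[\theta,E_\alpha]=\mathrm{i}\langle\alpha,\theta\rangle E_\alpha$ for $\theta\in\ft$. The
reflection of $\ft$ in $\alpha^\perp$ is induced by a conjugation, and
$\exp(4\pi\alpha/|\alpha|^2)=e$. Hence, if $f$ is a class function, i.e., invariant
under conjugation, then $f\circ\exp$ on $\ft$ is invariant under reflection in each
of the \emph{walls} $\{\theta:\langle\alpha,\theta\rangle+2\pi j=0\}$, $j\in\Z$.

\subsubsection{Brownian Motion and Bridges}
A left-invariant metric on $G$ is a positive definite matrix $A$ on $\fg$. After
rescaling time from $[0,T]$ to $[0,1]$, its Brownian motion solves
\begin{equation}\label{eq:bm}
 dX_t=X_t\circ C^{1/2}dW_t,\qquad X_0=e,\qquad C=TA^{-1},
\end{equation}
with $W$ a standard Brownian motion in $\fg$. There is no drift, since $G$ is
unimodular. Let $p_C$ be the density of $X_1$ with respect to the Haar probability
measure, so that $p_C(v)$ is the likelihood of an observation $v$. The
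\emph{bridge} is $X$ conditioned on $X_1=v$.

Let $h_s$ be the density at time $s$ of the standard bi-invariant Brownian motion
on $K$. It is a smooth positive class function, and $h_s(x^{-1})=h_s(x)$. Define
\begin{equation}\label{eq:kappa}
 \kappa(a)=\max_{x\in K,\ u\in\fk,\ |u|=1}\
 \frac{d^2}{ds^2}\Big|_{s=0}\log h_a(xe^{su}).
\end{equation}
The expansion of $h_s$ in characters shows that $h_s\le h_s(e)$, and that $h_s(e)$
and the Lipschitz constant of $h_s$ are at most $\poly(1/s)$. Since $K$ is fixed,
truncating this expansion evaluates $h_s$ to accuracy $\delta$ in time
$\poly(1/s,1/\delta)$. We fix $\lambda=\lambda(K,a)$ such that $|\log h_a|\le\lambda$ and
$\log h_a$ is $\lambda$-Lipschitz.

\subsubsection{Computational Problems}
Fix rational numbers $0<a<b$. An \emph{input} consists of $n$, a rational
symmetric matrix $C$ with $aI\le C\le bI$, and an endpoint $v\in G$, given as the
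exponential of a rational vector. We rely on two known results.

\begin{description}
\item[(LC)] \cite{AK,LV} Let $U$ be convex and $\Lambda$-Lipschitz on $[-R,R]^D$. Using
$\poly(D,R,\Lambda,1/\delta)$ operations and evaluations of $U$ to inverse-polynomial
accuracy, one can estimate $\int e^{-U}$ within a factor $1\pm\delta$ with
probability at least $3/4$. At the same cost one can sample, up to rounding, from
a law within total variation $\delta$ of the density proportional to $e^{-U}$.
\item[(MC)] \cite{AlK,BK} There is $\gamma>0$ for which the following is NP-hard:
given a number $\mu_0$ and a graph with $N$ vertices, degrees at most three and
maximum cut $\mu$, distinguish $\mu\ge\mu_0$ from $\mu\le\mu_0-\gamma N$.
\end{description}

\section{Complexity of Bridge Simulation on Lie Groups}\label{sec:main}

\subsubsection{Splitting the Noise}
Both halves of the theorem start from one decomposition. Put $S=(C-aI)^{1/2}$ and
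$H(x)=\prod_i h_a(x^i)$. For independent standard Brownian motions $\beta,W$ in
$\fg$, let
\[
 dB_t=B_t\circ\sqrt a\,d\beta_t,\qquad dY_t=Y_t\circ S\,dW_t,\qquad B_0=Y_0=e.
\]
The factors of $B$ are independent, and $B_1$ has density $H$.

\begin{lemma}\label{lem:split}
For every $v\in G$,
\begin{equation}\label{eq:split}
 p_C(v)=\E\big[H(vY_1^{-1})\big].
\end{equation}
Draw $W$ from Wiener measure weighted by $H(vY_1^{-1})/p_C(v)$, and then draw $B$
conditioned on $B_1=vY_1^{-1}$. Then $BY$ has the law of the bridge.
\end{lemma}

\begin{proof}
Without any conditioning, the product rule gives
$d(BY)=BY\circ(\sqrt a\,d\tilde\beta+S\,dW)$, where
$d\tilde\beta=\Ad(Y^{-1})\circ d\beta$. As $Y$ and $\beta$ are independent, this is also
an It\^o integral. As $\Ad(Y^{-1})$ is orthogonal, L\'evy's theorem shows that
$(\tilde\beta,W)$ is a standard Brownian motion. So $BY$ has the law of $X$ in
\eqref{eq:bm}. Conditioning on $W$ gives both claims for almost every $v$. The
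densities and the finite-dimensional bridge laws involved are continuous in $v$,
so the claims hold for every $v$. \qed
\end{proof}

\subsubsection{The Threshold}
In the following statement $X$ denotes the bridge.

\begin{theorem}\label{thm:main}
Fix $K$ as in Section~\ref{sec:bg} and rational numbers $0<a<b$.
\begin{enumerate}
\item[(i)] Suppose $(b-a)\kappa(a)\le1$. There is a randomized algorithm which, for
every input, every integer $k\ge2$ and every $\varepsilon\in(0,1)$, runs in time
polynomial in the input size, $k$ and $1/\varepsilon$, and does the following. It
estimates $p_C(v)$ within a factor $1\pm\varepsilon$ with probability at least
$3/4$. It also returns $\hat X_1,\dots,\hat X_{k-1}$ which can be coupled with the
bridge so that $\max_j|\hat X_j-X_{j/k}|_1\le\varepsilon$ with probability at least
$1-\varepsilon$.
\item[(ii)] Suppose $(b-a)\kappa(a)>1$. There is $c>0$ such that approximating
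$p_C(v)$ within a factor $e^{cn}$ is NP-hard. Moreover, unless
$\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for
every input, an $\hat X$ which can be coupled with the bridge so that
$|\hat X-X_{1/2}|_1\le cn$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:alg}, which rests on Lemmas~\ref{lem:hess}
and~\ref{lem:disc}. Part (ii) is Lemma~\ref{lem:hard}, which rests on
Lemmas~\ref{lem:laplace} and~\ref{lem:mid}. \qed
\end{proof}

Part (ii) assumes nothing about the form of the algorithm. It covers importance
sampling with any guiding term, sequential Monte Carlo and Markov chains on path
space, whenever the total running time is polynomial.

\subsubsection{Below the Threshold}
Let $\cH=L^2([0,1],\fk)$. For $w\in\cH$, let $y_w$ solve $\dot y=yw$ with $y(0)=e$, and
put $\Phi(w)=y_w(1)$. The expansion in iterated integrals shows that $\Phi$ is
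smooth, and variation of constants gives
\begin{equation}\label{eq:var}
 D\Phi(w)w'=\Big(\int_0^1\Ad(y_w(t))w'(t)\,dt\Big)\Phi(w).
\end{equation}

\begin{lemma}\label{lem:hess}
Let $f$ be a smooth class function on $K$, let $\phi=f\circ\exp$ on $\ft$, and let
$\kappa$ be the maximum over $\ft$ of the largest eigenvalue of $\nabla^2\phi$. For
every $x\in K$, the Hessian of $w\mapsto f(\Phi(w)x)$ is at most $\kappa I$ everywhere
on $\cH$. Moreover, $\kappa$ is the maximum of $\frac{d^2}{ds^2}f(xe^{su})$ over
$x\in K$ and unit vectors $u\in\fk$.
\end{lemma}

\begin{proof}
Note that $\kappa\ge0$, because $\phi$ attains a minimum. For a finite-energy path
$g$ in $K$, put $w^g=g^{-1}wg+g^{-1}\dot g$. The map $w\mapsto w^g$ is an affine
isometry of $\cH$. Since $y_{w^g}=g(0)^{-1}y_wg$, we have
\[
 \Phi(w^g)=g(0)^{-1}\Phi(w)g(1).
\]
Taking $g$ from $e$ to $x$ reduces the claim to $x=e$. Put $F=f\circ\Phi$. If
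$g(0)=g(1)$, then $F(w^g)=F(w)$, and therefore
\begin{equation}\label{eq:equiv}
 \nabla F(w^g)=g^{-1}\nabla F(w)g.
\end{equation}
Given $w$, write $\Phi(w)=ze^\theta z^{-1}$ with $z\in K$ and $\theta\in\ft$. Then
$g(t)=y_w(t)^{-1}ze^{t\theta}$ is a loop, and $w^g$ is the constant path $\theta$. It
thus suffices to bound the Hessian operator $Q=\nabla^2F(\theta)$. By continuity we
may assume that $\theta$ lies on no wall.

Define $\zeta\in\fk$ by $\langle\zeta,u\rangle=\frac{d}{ds}\big|_{0}f(e^{su}e^\theta)$. As $f$ is a
class function, $\zeta$ is fixed by $\Ad(\exp\ft)$. Hence $\zeta\in\ft$ and
$\zeta=\nabla\phi(\theta)$. By \eqref{eq:var}, $\nabla F(\theta)$ is the constant path
$\nabla\phi(\theta)$. Differentiating in $\theta$ shows that $Q$ preserves the constant
$\ft$-valued paths and acts on them as $\nabla^2\phi(\theta)\le\kappa I$.

Next take $w=\theta$ and $g=e^{s\omega}$ in \eqref{eq:equiv}, where $\omega$ is a smooth loop
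in $\fk$, and differentiate at $s=0$. This gives
\[
 Q\big(\dot\omega+[\theta,\omega]\big)=[\zeta,\omega],
\]
which extends by linearity to complex $\omega$. For $\omega=e^{2\pi\mathrm{i}jt}u$ with
$u\in\ft$ and $j\in\Z\setminus\{0\}$, we get $Q\omega=0$. For $\omega=e^{2\pi\mathrm{i}jt}E_\alpha$ with
$j\in\Z$, we get
\[
 Q\omega=\frac{\langle\alpha,\nabla\phi(\theta)\rangle}{\langle\alpha,\theta\rangle+2\pi j}\,\omega .
\]
Write $\theta=\theta_0+\rho\alpha/|\alpha|$ with $\langle\alpha,\theta_0\rangle+2\pi j=0$. By the reflection
symmetry in this wall, $\phi_0(s)=\phi(\theta_0+s\alpha/|\alpha|)$ is even, so $\phi_0'(0)=0$.
The eigenvalue above equals $\phi_0'(\rho)/\rho$. By the mean value theorem it is a
value of $\phi_0''$, and so it is at most $\kappa$. These eigenvectors span a dense
subspace of the orthogonal complement of the constant $\ft$-valued paths in the
complexification of $\cH$. Hence $Q\le\kappa I$.

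Finally, $f(xe^{su})=f(\Phi(su)x)$ for the constant path $u$. So its second
derivative is at most $\kappa$, and equality is attained with $x\in\exp\ft$ and
$u\in\ft$. \qed
\end{proof}

We now discretize $Y$ with $M$ steps. The scaled increments
$w_j=\sqrt M(W_{j/M}-W_{(j-1)/M})$ form a standard Gaussian vector $w\in\R^D$, where
$D=dnM$. Put
\[
 \hat Y_{j/M}=\exp(Sw_1/\sqrt M)\cdots\exp(Sw_j/\sqrt M).
\]
The weight $H$ can vary by a factor exponential in $n$, so we need an error bound
for high moments.

\begin{lemma}\label{lem:disc}
There is $c_1=c_1(K,b)$ such that
$\|Y^i_{j/M}-\hat Y^i_{j/M}\|_{L^q}\le c_1q^3M^{-1/2}$ for all $q\ge2$, $i\le n$ and
$j\le M$.
\end{lemma}

\begin{proof}
Fix $i$ and omit it. Implied constants depend only on $K$ and $b$. The process
$Z=(SW)^i$ is a Brownian motion in $\fk$ with covariance at most $bI$. In It\^o form,
$dY=Y\,dZ+Y\Gamma\,dt$, where $\Gamma=\frac12\E[Z_1^2]=O(1)$. We use Burkholder's
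inequality, whose constant in $L^q$ is $O(q)$. Put $s=1/M$. Since $Y$ is
orthogonal, a first application gives $\|Y_t-I\|_{L^q}=O(q\sqrt t)$, and a second gives
$\|Y_s-I-Z_s\|_{L^q}=O(q^2s)$. As $Z_s$ is skew-symmetric,
$|e^{Z_s}-I-Z_s|=O(|Z_s|^2)$. Thus $\|Y_s-\hat Y_s\|_{L^q}=O(q^2s)$. Also, both
$\E Y_s=e^{s\Gamma}$ and $\E\hat Y_s$ equal $I+s\Gamma+O(s^{3/2})$. Therefore
\[
 \Delta=Y_s\hat Y_s^{-1}-I=(Y_s-\hat Y_s)+(Y_s-\hat Y_s)(\hat Y_s^{-1}-I)
\]
satisfies $\|\Delta\|_{L^q}=O(q^2s)$ and $|\E\Delta|=O(s^{3/2})$. By telescoping,
\[
 Y_{js}\hat Y_{js}^{-1}-I=\sum_{l=0}^{j-1}Y_{ls}\,\Delta_l\,\hat Y_{ls}^{-1},
\]
where $\Delta_l$ is a copy of $\Delta$ that is independent of the past up to time $ls$.
The means of the $\Delta_l$ contribute $O(Ms^{3/2})$. The remainder is a martingale,
whose $L^q$ norm is $O(q\sqrt M\cdot q^2s)$. \qed
\end{proof}

\begin{lemma}\label{lem:alg}
Part (i) of Theorem~\ref{thm:main} holds.
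\end{lemma}

\begin{proof}
\emph{Convexity.} Define $U(w)=\frac12|w|^2-\log H(v\hat Y_1^{-1})$ on $\R^D$. Identify
$w$ isometrically with the step function that equals $\sqrt Mw_j$ on the $j$th time
interval. Then $\hat Y_1^i=\Phi((Sw)^i)$, and the symmetry of $h_a$ gives
\[
 U(w)=\tfrac12|w|^2-\sum_{i=1}^n\log h_a\big(\Phi((Sw)^i)(v^i)^{-1}\big).
\]
By Lemma~\ref{lem:hess}, the second derivative of $U$ in a direction $w'$ is at least
\[
 |w'|^2-\kappa(a)\sum_i|(Sw')^i|^2\ \ge\ \big(1-(b-a)\kappa(a)\big)|w'|^2\ \ge\ 0.
\]
By \eqref{eq:var}, $|\nabla U(w)|\le|w|+O(\sqrt n)$. Evaluating $U$ takes only a matrix
square root, matrix exponentials and values of $h_a$. So (LC) applies to $U$ on any
cube of polynomial size.

\emph{The likelihood.} Let $\delta\in(0,1)$ and $q=2+2\lambda n+\log(nk/\delta)$. Choose a
multiple $M$ of $k$, and then $R$, both of polynomial size, such that
\[
 3c_1q^3M^{-1/2}\le\delta/n,\qquad 2De^{-R^2/2}\le\delta e^{-2\lambda n}.
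\]
Let $\Omega$ be the event that $w\in[-R,R]^D$ and that
$|Y_{j/k}-\hat Y_{j/k}|_1\le\delta$ for all $j\le k$. By Lemma~\ref{lem:disc}, Markov's
inequality and the Gaussian tail bound, its complement has probability at most
$2\delta e^{-2\lambda n}$. On $\Omega$, the logarithms of $H(vY_1^{-1})$ and $H(v\hat Y_1^{-1})$
differ by at most $\lambda\delta$. Since $e^{-\lambda n}\le H\le e^{\lambda n}$, it follows from
\eqref{eq:split} that
\begin{equation}\label{eq:l1}
 \E\big|H(v\hat Y_1^{-1})1_{[-R,R]^D}(w)-H(vY_1^{-1})\big|=O(\delta)\,p_C(v).
\end{equation}
Hence $(2\pi)^{-D/2}\int_{[-R,R]^D}e^{-U}=(1+O(\delta))p_C(v)$, and (LC) estimates the
left-hand side.

\emph{The bridge.} Sample $w$ using (LC). By \eqref{eq:l1}, we can couple it with the
weighted path $W$ of Lemma~\ref{lem:split} so that, with probability $1-O(\delta)$, it
is the vector of scaled increments of $W$ and $\Omega$ occurs.

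For each $i$, we then sample $B^i$ at the times $j/k$, conditioned to end at
$y=v^i(\hat Y^i_1)^{-1}$. With respect to the unconditioned walk of $k-1$ steps, this
law has density
\begin{equation}\label{eq:skel}
 h_{a/k}\big((B^i_{1-1/k})^{-1}y\big)\big/h_a(y).
\end{equation}
Each step of the walk has density $h_{a/k}$ with respect to Haar measure. Both
densities are bounded by $\poly(k)$. So two nested rejection samplers, stopped
after polynomially many trials, succeed with probability at least $1-\delta/n$.
Return $\hat X_j=B_{j/k}\hat Y_{j/k}$.

The density \eqref{eq:skel} is $\poly(k)$-Lipschitz in $y$. On $\Omega$, replacing
$\hat Y_1$ by $Y_1$ therefore changes the law of $(B_{j/k})_{j<k}$ by at most
$\poly(k)\delta$ in total variation. By Lemma~\ref{lem:split}, there is a coupling under
which $\max_j|\hat X_j-X_{j/k}|_1\le\delta$ with probability $1-\poly(k)\delta$. Take
$\delta=\varepsilon/\poly(k)$. The maps and acceptance probabilities used here have
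polynomial Lipschitz constants, so inverse-polynomial numerical accuracy
suffices. \qed
\end{proof}

\subsubsection{Above the Threshold}
Assume now that $(b-a)\kappa(a)>1$. By density, we can choose a rational unit vector
$u\in\fk$, and a point $x\in K$ that is the exponential of a rational vector, such that
the bounded even function
\[
 \chi(s)=\tfrac12\log h_a(xe^{-su})+\tfrac12\log h_a(xe^{su})
\]
satisfies $\chi''(0)>1/(b-a)$. The function $\tau\mapsto\max_s(\chi(s)-\tau s^2/2)$ is finite
and convex for $\tau>0$. Choose a point $\tau_0\in(1/(b-a),\chi''(0))$ where it is
differentiable, and put $\psi(s)=\chi(s)-\tau_0s^2/2$. Every maximizer $s$ of $\psi$ gives a
subgradient $-s^2/2$ at $\tau_0$. So the maximizers are exactly $\pm r$ for some $r$, and
$r>0$ because $\psi''(0)>0$. In particular, $\chi(r)>\chi(0)$.

Take a graph as in (MC), with Laplacian $L$. Then $0\le L\le6I$. For
$\sigma\in\{\pm1\}^N$ we have $\sigma^TL\sigma=4\cut(\sigma)$ and $|(L\sigma)_l|\le6$ for all $l$. The
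construction has three parameters: a rational $\eta>0$ with $\tau_0-6\eta\ge1/(b-a)$, a
rational $\tau\in[\tau_0,\tau_0+\eta^2]$, and an even integer $m$. Let $n=mN$, and divide the
factors of $G$ into $N$ blocks of size $m$, one for each vertex. Let $v^i=x$ on half of
each block and $v^i=x^{-1}$ on the other half. Define $P\colon\R^N\to\fg$ by
$(P\xi)^i=\xi_lu$ for $i$ in block $l$, and set
\[
 J=\tau I-\eta L,\qquad C=aI+\tfrac1mPJ^{-1}P^T.
\]
Since $P^TP=mI$ and $J\ge I/(b-a)$, we have $aI\le C\le bI$. So $(n,C,v)$ is an input.

The range of $P$ is abelian. Hence $Y_t=\exp(P\xi(t))$, where $\xi(t)$ is a Brownian
motion in $\R^N$ with covariance $(mJ)^{-1}$. Using $h_a(x^{-1}e^{-su})=h_a(xe^{su})$ in
\eqref{eq:split}, we obtain
\begin{equation}\label{eq:int}
 p_C(v)=\det\Big(\frac{mJ}{2\pi}\Big)^{1/2}\int_{\R^N}e^{m\cE(\xi)}d\xi,\qquad
 \cE(\xi)=\sum_l\chi(\xi_l)-\tfrac12\xi^TJ\xi .
\end{equation}
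Under the weighted law of Lemma~\ref{lem:split}, $\xi=\xi(1)$ has density proportional
to $e^{m\cE}$. Let $\sigma\in\{\pm1\}^N$ be the vector of signs of $\xi$, and define
\[
 \cE_*=N\psi(r)+2\eta r^2\mu,\qquad
 \cD(\xi)=2r^2\big(\mu-\cut(\sigma)\big)+|\xi-r\sigma|^2 .
\]

\begin{lemma}\label{lem:laplace}
For every $\delta>0$ there are $\eta$ and $\tau$ such that, for all large $m$ and uniformly
over the graphs,
\[
 \big|\tfrac1m\log p_C(v)-\cE_*\big|\le2\eta\delta N,
\]
and $\cD(\xi)\le6\delta N$ with probability at least $1-e^{-N}$ under the weighted law.
\end{lemma}

\begin{proof}
With $z=\xi-r\sigma$, we have
$\frac12\xi^TL\xi\le2r^2\cut(\sigma)+\sum_l(6r|z_l|+3z_l^2)$. Put
$V(s)=6r\big||s|-r\big|+4(|s|-r)^2$. On $\{V\ge\delta\}$, the ratio $(\psi(r)-\psi)/V$ is
continuous and positive, and it tends to $\tau_0/8$ at infinity. So for small $\eta$ we
have $\psi+\eta V\le\psi(r)+\eta\delta$ on all of $\R$. Fix such an $\eta$ with $\eta r^2\le\delta$, and
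fix $\tau$. Summing over $l$ and using $\tau\ge\tau_0$ gives
\begin{equation}\label{eq:upper}
 \cE(\xi)\le\cE_*+\eta\delta N-\eta\cD(\xi).
\end{equation}
If $\sigma^*$ is a maximum cut, then $\cE(r\sigma^*)\ge\cE_*-\eta^2r^2N/2\ge\cE_*-\eta\delta N/2$. The
partial derivatives of $\cE$ are bounded on $[-r-1,r+1]^N$, uniformly over the
graphs. Hence there is $\rho>0$, independent of the graph and of $m$, such that
$\cE\ge\cE_*-\eta\delta N$ on a cube of side $\rho$ centered at $r\sigma^*$.

For $m\eta\ge8\pi$ we have $\int e^{-m\eta\cD/2}d\xi\le2^N(2\pi/(m\eta))^{N/2}\le1$. Together with
\eqref{eq:upper}, this yields
\[
 \rho^Ne^{-m\eta\delta N}\le\int e^{m(\cE-\cE_*)}d\xi\le e^{m\eta\delta N},\qquad
 \int_{\cD>6\delta N}e^{m(\cE-\cE_*)}d\xi\le e^{-2m\eta\delta N}.
\]
The logarithm of the determinant in \eqref{eq:int} is $O(N\log m)$. Both claims
follow for large $m$. \qed
\end{proof}

A bridge sampler does not return the auxiliary variable $\xi$, so we must recover
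its signs from $X_{1/2}$. Given $\xi(1)$ and $\xi(1/2)$, the factors of
$X_{1/2}=B_{1/2}Y_{1/2}$ are independent. If $i$ lies in block $l$ and $v^i=x$, then
$X^i_{1/2}$ has density $\nu_{s,s'}$ with $s=\xi_l(1)$ and $s'=\xi_l(1/2)$, where
\[
 \nu_{s,s'}(y)=\frac{h_{a/2}(ye^{-s'u})\,h_{a/2}(y^{-1}xe^{-(s-s')u})}{h_a(xe^{-su})}.
\]

\begin{lemma}\label{lem:mid}
There are $\rho_0>0$ and a polynomial $f$ in the matrix entries, with rational
coefficients, such that $\pm\int f\nu_{s,s'}>2$ whenever $|s\mp r|\le\rho_0$ and
$|s'-s/2|\le\rho_0$. They do not depend on $\eta,\tau,m$ or the graph.
\end{lemma}

\begin{proof}
Regrouping the four heat kernels in the numerators gives
\[
 \nu_{r,r/2}\,\nu_{-r,-r/2}=e^{2\chi(0)-2\chi(r)}\,\nu_{0,r/2}\,\nu_{0,-r/2}.
\]
By the Cauchy--Schwarz inequality,
$\int(\nu_{r,r/2}\,\nu_{-r,-r/2})^{1/2}\le e^{\chi(0)-\chi(r)}<1$. So the probability
densities $\nu_{r,r/2}$ and $\nu_{-r,-r/2}$ differ. By the Stone--Weierstrass theorem,
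some polynomial has different means under them. Shift and scale it so that these
means are $3$ and $-3$, round its coefficients, and use the continuity of $\nu_{s,s'}$
in $(s,s')$. \qed
\end{proof}

\begin{lemma}\label{lem:hard}
Part (ii) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Let $\delta$ be small, take $\eta,\tau$ and a large $m$ from Lemma~\ref{lem:laplace}, and put
$c=\min(\eta\delta,\delta)$. These are constants, so the input is built from the graph in
polynomial time. An estimate of $\log p_C(v)$ within $cn$ determines $\cE_*$ within
$3\eta\delta N$. Using fixed rational approximations of $\psi(r)$ and $r$, it then
determines $\mu$ within $2\delta N/r^2$. For small $\delta$ this solves (MC).

Now suppose that $\hat X$ is the output of a sampler as in (ii). Truncate its entries
to $[-1,1]$. This does not increase the error, and $f$ is Lipschitz on such matrices.
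Let $\hat F_l$ and $F_l$ be the averages of $f(\hat X^i)$ and $f(X^i_{1/2})$ over the half of
block $l$ that was assigned the endpoint $x$. Let $\hat\sigma_l\in\{\pm1\}$ be the sign of
$\hat F_l$. By Lemma~\ref{lem:mid}, $\hat\sigma_l=\sigma_l$ unless one of the following occurs:
\begin{enumerate}
\item $|\xi_l(1)-r\sigma_l|>\rho_0$;
\item $|\xi_l(1/2)-\xi_l(1)/2|>\rho_0$;
\item $F_l$ differs by more than $1$ from its mean given $\xi(1)$ and $\xi(1/2)$;
\item $|\hat F_l-F_l|>1$.
\end{enumerate}
If $\cD(\xi)\le6\delta N$, the first event occurs in at most $6\delta N/\rho_0^2$ blocks. The weight
depends only on $\xi(1)$, so $\xi_l(1/2)-\xi_l(1)/2$ remains a centered Gaussian with
variance at most $(b-a)/(4m)$. By Chebyshev's inequality, the second and third
events have probability $O(1/m)$. For large $m$, Markov's inequality shows that they
occur in at most $\delta N$ blocks, with probability at least $9/10$. If
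$|\hat X-X_{1/2}|_1\le cn$, then $\sum_l|\hat F_l-F_l|=O(cN)$, so the fourth event occurs in
$O(\delta N)$ blocks.

Changing one sign changes the cut by at most three. Hence, for $N\ge2$,
\[
 \cut(\hat\sigma)\ge\mu-O(\delta N)
\]
with probability at least $\frac12-\frac1{10}-e^{-N}>\frac14$, where the implied constant
does not depend on $\delta$. Take $\delta$ so small that the error is below $\gamma N$, and
accept when $\cut(\hat\sigma)>\mu_0-\gamma N$. Since $\cut(\hat\sigma)\le\mu$ always, this solves (MC)
with one-sided error. Thus $\mathrm{NP}=\mathrm{RP}$. \qed
\end{proof}

\section{The Threshold and Metric Estimation on $\SO(3)^n$}\label{sec:so3}

We now take $K=\SO(3)$, normalized so that $e^{\theta u}$ is a rotation by the angle $\theta$
when $|u|=1$.

\subsubsection{The Critical Time}
For this group the maximum in \eqref{eq:kappa} has a closed form. As in Barvinok's
treatment of the circle \cite{Ba}, we start from Jacobi's product formula.

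\begin{theorem}\label{thm:so3}
For $K=\SO(3)$ and every $a>0$,
\[
 \kappa(a)=\frac32\sum_{j=1}^\infty\frac1{\sinh^2(ja/2)},
\]
and the maximum in \eqref{eq:kappa} is attained at the rotations by $\pi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hess}, $\kappa(a)=\max_\theta\frac{d^2}{d\theta^2}\log h_a(e^{\theta u})$. With
$q=e^{-a/2}$, the character expansion reads
\[
 h_a(e^{\theta u})=\sum_{l\ge0}(2l+1)q^{l(l+1)}\frac{\sin((2l+1)\theta/2)}{\sin(\theta/2)}.
\]
Put $z=\cos(\theta/2)$ and $b_j=4q^{2j}/(1-q^{2j})^2=\sinh^{-2}(ja/2)$. Jacobi's formula
\cite[\S21.3]{WW} gives
\begin{align*}
 \sum_{l\ge0}q^{l(l+1)}\cos\frac{(2l+1)\theta}{2}
 &=z\prod_{j\ge1}(1-q^{2j})(1+2q^{2j}\cos\theta+q^{4j})\\
 &=c_a\,z\prod_{j\ge1}(1+b_jz^2),
\end{align*}
with $c_a>0$. The derivative of the left-hand side with respect to $z$ is
$h_a(e^{\theta u})$.

The zeros of $P_k(z)=z\prod_{j\le k}(1+b_jz^2)$ lie on the imaginary axis. By the
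Gauss--Lucas theorem, so do those of $P_k'$. As $P_k'$ is even and $P_k'(0)=1$, we can
write $P_k'(z)=\prod_{j\le k}(1+s_jz^2)$ with $s_j>0$. Comparing the coefficients of $z^2$
gives $\sum_js_j=3\sum_{j\le k}b_j$. For $s>0$, the function $F(\theta)=1+s\cos^2(\theta/2)$
satisfies
\[
 (\log F)''\le\frac{F''}{F}=-\frac{s\cos\theta}{2F}\le\frac s2,
\]
with equality throughout at $\theta=\pi$. So the second derivative of
$\log P_k'(\cos(\theta/2))$ is largest at $\theta=\pi$, where it equals $\frac32\sum_{j\le k}b_j$.
The $P_k$ converge locally uniformly in $\mathbb{C}$, and $P_k'\ge1$ on $\R$. We may
therefore let $k\to\infty$. \qed
\end{proof}

The largest tractable width $b-a=1/\kappa(a)$ is thus asymptotic to $a^2/\pi^2$ as
$a\to0$, and to $e^a/6$ as $a\to\infty$. Suppose the eigenvalues of the metric $A$ range
over $[\lambda_-,\lambda_+]$, with $\lambda_-<\lambda_+$. Then $a=T/\lambda_+$ and $b=T/\lambda_-$, and the
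condition in Theorem~\ref{thm:main}(i) reads
\[
 \Big(\frac{\lambda_+}{\lambda_-}-1\Big)\,a\kappa(a)\le1 .
\]
The function $a\kappa(a)$ decreases strictly from $\infty$ to $0$. So there is a single
critical time $T_*$: simulation is tractable for $T\ge T_*$ and hard for $T<T_*$. For
the interval $[0.2,0.8]$, spanned by the eigenvalues of the metric estimated in
\cite{JJS}, solving numerically gives $T_*\approx3.53$.

\subsubsection{The Guiding Term}
Off the cut locus, the guiding term of \cite{JJS} has length $\dist(y,v)/(T-t)$, and
their likelihood estimate contains $\dist(e,v)$ explicitly. On a torus, finding this
distance is a closest vector problem. On $\SO(3)^n$ it is hard for every spectral
range, including those in which Theorem~\ref{thm:main} simulates the bridge
efficiently.

\begin{proposition}\label{prop:dist}
Let $K=\SO(3)$. For all rational $0<a<b$ there is $c>0$ such that it is NP-hard to
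approximate the distance $\dist(e,v)$ of the metric $C^{-1}$ within a factor $1+c$.
\end{proposition}

\begin{proof}
Choose rational numbers $s\in(a,b)$ and $\eta\in(0,1/6)$ with $s\le(1-6\eta)b$. Given a
graph as in (MC), take $n=N$ and $v^i=e^{\pi u}$ for all $i$, where $u$ is a basis vector.
Identify the abelian subalgebra $(\R u)^N$ with $\R^N$. Let $C=s(I-\eta L)^{-1}$ on this
subalgebra and $C=aI$ on its orthogonal complement. Then $aI\le C\le bI$, and the
restriction $\Sigma$ of $C-aI$ to $\R^N$ is positive definite.

Let $y$ be a path from $e$ to $v$ on $[0,1]$, and let $w=y^{-1}\dot y$. Put
$w_1=aC^{-1}w$ and $w_2=w-w_1$. Then $w_2$ takes values in $\R^N$, and
\[
 \langle w,C^{-1}w\rangle=|w_1|^2/a+w_2^T\Sigma^{-1}w_2 .
\]
The path $y(t)\exp(-\int_0^tw_2)$ has bi-invariant speed $|w_1|$ and ends at $ve^{-\xi}$,
where $\xi=\int_0^1w_2$. Its length is therefore at least $|\pi z-\xi|$ for some vector $z$
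of odd integers. Jensen's inequality, followed by minimization over $\xi$, gives
\[
 \int_0^1\langle w,C^{-1}w\rangle\,dt\ \ge\ \frac{|\pi z-\xi|^2}{a}+\xi^T\Sigma^{-1}\xi
 \ \ge\ \pi^2z^T(aI+\Sigma)^{-1}z .
\]
The path $\exp(t\pi z)$ attains the right-hand side. Hence $\dist(e,v)^2$ is the minimum
of $\pi^2z^T(I-\eta L)z/s$ over vectors $z$ of odd integers.

Write $z=\sigma+z'$, where $\sigma$ is the vector of signs of $z$. Then
\[
 z^TLz-\sigma^TL\sigma\le6|z'|^2+12\sum_l|z_l'|=6(|z|^2-N).
\]
Since $6\eta<1$, the minimum is attained in $\{\pm1\}^N$. Thus
$\dist(e,v)^2=\pi^2(N-4\eta\mu)/s$, and an approximation within a factor $1+c$ solves (MC)
when $c$ is small. Replacing $\pi$ in the definition of $v$ by a rational number within
$1/N$ of it changes the squared distance by only $O(1)$. \qed
\end{proof}

\subsubsection{Metric Estimation}
Maximum likelihood evaluates $p_C(v)$ at metrics that depend on the data, and the
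lower bound for the likelihood does not need unusual data. By \eqref{eq:split},
$|\log p_C(v)-\log p_C(v')|\le\lambda|v-v'|_1$. So the reduction in Lemma~\ref{lem:hard}
still works for the likelihood, with a smaller $c$, when each $v^i$ is moved by a small
constant. An observation from the model $C=aI$ has independent factors with a
positive density. With probability tending to one, a fixed fraction of them lies
that close to $x$, and another fixed fraction that close to $x^{-1}$. Placing the
construction on these factors, and keeping $C=aI$ on the others, only multiplies
the likelihood by known values of $h_a$. Above the threshold, the likelihood of a
typical observation is therefore hard to evaluate at suitably chosen metrics.

All our lower bounds concern growing $n$ and the worst case over the metric. They do
not address a fixed metric with an endpoint drawn from its own Brownian motion, nor
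estimators of the metric that avoid the likelihood.

\end{document}
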